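# Which Inner Coupling Matrices Let a Discontinuous Layer Synchronize Every Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of sign coupling is known to synchronize piecewise-smooth agents on every connected undirected graph, provided that its inner coupling matrix satisfies a diagonal dominance condition. We ask what is really required of this matrix. We call a matrix *two-stage* if one block of its rows satisfies the known condition and the Schur complement of that block is diagonally stable. With a suitable diffusive layer and large gains, every two-stage matrix gives global finite-time synchronization of agents that are Lipschitz up to bounded jumps. Our main result is a converse, valid outside an algebraic hypersurface. A rational matrix that is not two-stage admits a connected graph on which sign-coupled integrators have a linearly diverging Filippov solution. Hence almost every real matrix synchronizes integrators on all connected graphs, robustly in its entries, if and only if it is two-stage. We also give $2\times2$ matrices that synchronize two agents in finite time but fail on a larger graph.

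## 1 Introduction

Discontinuous coupling can remove the residual error that diffusive coupling may leave in a network of piecewise-smooth systems. Coraggio, DeLellis and di Bernardo [1] proved this for a protocol with one diffusive layer and one sign layer. The sign layer acts through an inner coupling matrix $\Gamma_{\rm d}$. Their theorem covers all connected graphs, and requires $P\Gamma_{\rm d}$ to be strictly diagonally dominant for some $P>0$. The same hypothesis is used for heterogeneous agents in [2]. It comes from a quadratic Lyapunov function, so it is natural to ask: *which inner coupling matrices actually let the sign layer synchronize every connected graph?*

For linearly coupled integrators the corresponding question is easy. Diagonalizing the Laplacian, as in the master stability approach [3], reduces every graph to a pair of agents. Sign coupling admits no such decomposition. Moreover, a large graph supports many sliding motions, in which different state components form different clusters.

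Earlier work approaches the question from two sides. Sign protocols on graphs were studied for scalar agents in [4], and for vector agents in [5]. Necessary and sufficient conditions on the *graph* were recently given in [6]. For a single multi-input relay system, diagonal stability is a known sufficient condition [7] (see also [8]). So is Utkin's hierarchy of controls [9], in which the components start sliding one after another. Our sufficient condition combines these two ideas with the Lyapunov function of [1]. We know of no earlier converse for networks.

The closest result in spirit is due to Kharitenko and Scherer [10]. They show that the Zames–Falb test becomes exact when a Lur'e system is lifted to arbitrary dimension. Like them, we turn a dual certificate into the Gram matrix of a periodic signal. They can then choose the nonlinearity to fit the signal. Here the nonlinearity is fixed, and only a finite unweighted graph can be chosen.

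The contributions are as follows.

1. We introduce *two-stage* matrices, a class strictly larger than that of [1, 2]. With a suitable diffusive layer and large gains, they synchronize agents that are Lipschitz up to bounded jumps, globally and in finite time.
2. For every rational matrix that admits neither of two weak Lyapunov certificates, we construct a graph with a diverging solution.
3. We deduce that, outside an algebraic hypersurface, the two-stage condition is necessary and sufficient for synchronizing integrators on all connected graphs, robustly in the matrix entries.

## 2 Notation and description of the problem

### 2.1 Notation

The Euclidean norm is $|\cdot|$, the identity is $\mathrm{Id}$, and $\mathbf i_a$ is a canonical basis vector. The notation $P>0$ means symmetric positive definite. For index sets $I,J$, the submatrix of $K$ with rows $I$ and columns $J$ is $K_{IJ}$, and a bullet stands for all indices. As in [1],
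$$\mu_2^-(D)=\lambda_{\min}\Big(\frac{D+D^{\mathsf T}}2\Big),\qquad \mu_\infty^-(D)=\min_k\Big(D_{kk}-\sum_{l\ne k}|D_{kl}|\Big).$$
The componentwise set-valued sign is $\operatorname{Sign}$, with $\operatorname{Sign}(0)=[-1,1]$. Graphs are finite, simple, undirected and unweighted. The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line.

### 2.2 Problem description

Write $K=\Gamma_{\rm d}\in\mathbb R^{n\times n}$. The network of [1] has two layers, $\mathcal G=(\mathcal V,\mathcal E)$ and $\mathcal G_{\rm d}=(\mathcal V,\mathcal E_{\rm d})$, on $N$ vertices:
$$\dot x_i=f(x_i;t)-c\,\Gamma\!\!\sum_{\{i,j\}\in\mathcal E}\!(x_i-x_j)-c_{\rm d}Kq_i,\qquad q_i=\!\!\sum_{\{i,j\}\in\mathcal E_{\rm d}}\!\!s_{ij}.\tag{1}$$
Here $x_i\in\mathbb R^n$ and $s_{ij}=-s_{ji}\in\operatorname{Sign}(x_i-x_j)$. Let $L$ be the Laplacian of $\mathcal G$. The errors are $e_i=x_i-\frac1N\sum_jx_j$, with stack $e$. A superscript $h$ collects the $h$-th components over all vertices.

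Solutions are meant in Filippov's sense. The admissible values of $q^h$ form the subdifferential $\partial T(x^h)$ of the convex function
$$T(y)=\sum_{\{i,j\}\in\mathcal E_{\rm d}}|y_i-y_j|.$$
This subdifferential is the Filippov regularization of $\nabla T$, so for $f=0$ the solutions of (1) are exactly the Filippov solutions. For general $f$, every Filippov solution satisfies (1) with $f$ replaced by a selection from its Filippov set [11].

**Definition 1.** Consider (1) with $f=0$, $c=0$ and $c_{\rm d}>0$. The matrix $K$ is

- *universal* if $e(t)\to0$ for every connected $\mathcal G_{\rm d}$ and every solution;
- *robustly universal* if all matrices near $K$ are universal;
- *divergent* if $\limsup_{t\to\infty}|e(t)|/t>0$ for some connected $\mathcal G_{\rm d}$ and some solution.

Rescaling $x$ shows that the value of $c_{\rm d}$ plays no role in this definition.

## 3 Mathematical preliminaries

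### 3.1 Two-stage matrices

A *dominant block* of $K$ is a set $I\subseteq\{1,\dots,n\}$ with a symmetric matrix $P\in\mathbb R^{I\times I}$ such that $D=PK_{I\bullet}$ satisfies
$$D_{kk}>\sum_{l\ne k}|D_{kl}|\qquad(k\in I).$$
The sum runs over all other columns, including those outside $I$. Since $D_{II}$ is invertible, so are $P$ and $K_{II}$. With $J$ the complement of $I$, the *Schur complement* of the block is
$$S=K_{JJ}-K_{JI}K_{II}^{-1}K_{IJ}.$$

**Definition 2.** The matrix $K$ is *two-stage* if it has a dominant block with $P>0$ whose Schur complement is diagonally stable, that is, $\mu_2^-(\Lambda S)>0$ for some diagonal $\Lambda>0$. Either $I$ or $J$ may be empty.

For $J=\emptyset$ this is the hypothesis $\mu_\infty^-(PK)>0$ of [1]. For $I=\emptyset$ it is diagonal stability of $K$. For each $I$ it is a system of linear matrix inequalities. Two-stage matrices form an open set.

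### 3.2 Complete diffusive layers

**Lemma 1.** Let $\mathcal G$ be complete, $\Gamma=\mathrm{Id}$ and $c>0$. The substitution $\tau=\exp(cNt)$, $y(\tau)=cN\tau\,e(t)$ removes the diffusive term from the error dynamics and leaves the other terms unchanged.

*Proof.* The diffusive term is $-cNe$, and $dy/d\tau=\dot e+cNe$. Multiplication by a positive scalar preserves all signs. ∎

## 4 Convergence results

**Theorem 1 (Sufficiency).** Let $K$ be two-stage and let $\mathcal G,\mathcal G_{\rm d}$ be connected. Let $f$ be measurable and locally bounded, with
$$|f(\xi;t)-f(\xi';t)|\le\ell_0+\ell_1|\xi-\xi'|\quad\text{for all }\xi,\xi',t.$$
Assume one of the following:

(a) $\Gamma$ is block diagonal, with $\Gamma_{II}=\mathrm{Id}$ and $\Gamma_{JJ}=S$;

(b) $\mathcal G$ is complete and $\Gamma=\mathrm{Id}$.

There is $C_0$, depending only on $K$ and the graphs, such that for $c\ge C_0\ell_1$ and $c_{\rm d}>C_0\ell_0$ every solution of (1) synchronizes in finite time. In particular, $K$ is robustly universal.

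**Theorem 2 (Divergence).** Let $K$ have rational entries, and suppose that

(N1) no symmetric $P\ne0$ satisfies $\mu_\infty^-(PK)\ge0$;

(N2) no diagonal $\Lambda\ne0$ satisfies $\mu_2^-(\Lambda K)\ge0$.

Then $K$ is divergent.

**Theorem 3 (Characterization).** For each $n$ there is a nonzero polynomial $\Delta_n$ on $\mathbb R^{n\times n}$ such that, whenever $\Delta_n(K)\ne0$:

(i) $K$ is robustly universal if and only if it is two-stage;

(ii) if $K$ is rational, then it is either two-stage or divergent.

**Remark.** All-to-all diffusion cannot repair a divergent matrix. Take the graph $\mathcal G_{\rm d}$ of Definition 1, with $f=0$, $\mathcal G$ complete and $\Gamma=\mathrm{Id}$. By Lemma 1, for *every* $c>0$ and $c_{\rm d}>0$ some solution fails to synchronize. The same network does synchronize when $c_{\rm d}=0$.

## 5 Examples

### 5.1 Two agents do not predict the network

For rational $0<\alpha<\beta<1$, let
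$$K=\begin{bmatrix}-\alpha&1\\-1&\beta\end{bmatrix}.$$
Its trace and determinant are positive, so *linear* coupling through $K$ synchronizes integrators on every connected graph.

Sign coupling through $K$ synchronizes two integrators in finite time. Indeed, $\delta=x_1-x_2$ obeys $\dot\delta=-2c_{\rm d}Ks$ with $s\in\operatorname{Sign}(\delta)$. When $\delta_2=0\ne\delta_1$ we have $\dot\delta_2\ne0$, so these times form a null set. Therefore, almost everywhere on $\{\delta\neq0\}$,
$$\tfrac{d}{dt}(|\delta_1|+|\delta_2|)=2c_{\rm d}(\alpha s_1^2-\beta s_2^2)\le-2c_{\rm d}(\beta-\alpha).$$

Nevertheless $K$ is divergent. For symmetric $P$, the matrix $D=PK$ satisfies
$$D_{11}+\alpha D_{12}+\beta D_{21}+D_{22}=0.$$
If $\mu_\infty^-(D)\ge0$, this forces $D=0$, which proves (N1). The symmetric part of $\Lambda K$ has determinant $-\alpha\beta\lambda_1\lambda_2-(\lambda_1-\lambda_2)^2/4$. This is negative for $\Lambda\ne0$, which proves (N2).

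### 5.2 Both stages are needed

Let
$$K=\begin{bmatrix}2&1&0\\-4&-1&2\\0&-2&1\end{bmatrix},\quad V=\begin{bmatrix}0&0&1\\0&0&-2\\-1&2&0\end{bmatrix},\quad KV=\begin{bmatrix}0&0&0\\-2&4&-2\\-1&2&4\end{bmatrix}.$$
The block $I=\{1\}$, $P=1$ is dominant, and its Schur complement has symmetric part $\mathrm{Id}$. Thus $K$ is two-stage. It is not diagonally stable, because $K_{22}<0$.

Nor does it satisfy the hypothesis of [1]. Since $V$ is skew, $D=PK$ gives $\sum_{k,l}D_{kl}(KV)_{kl}=\operatorname{tr}(K^{\mathsf T}PKV)=0$. If $\mu_\infty^-(D)>0$, this sum would be positive.

## 6 Proofs

Most of the work concerns Theorem 2. Each vertex will follow a growing oscillation described by a periodic integer profile, and edges will join profiles that differ in one entry. The equations of motion then become linear in the numbers of vertices and in the edge forces.

Section 6.1 selects a covariance matrix for the profiles. Section 6.2 uses it to exclude every dual obstruction to the linear equations on a large finite set of profiles. The three theorems are proved in Sections 6.3–6.5.

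### 6.1 Preliminary lemmas and definitions

In Sections 6.1 and 6.2 we assume (N1) and (N2). Then $n\ge2$. Also $K$ is invertible, because a left null vector $\pi$ would give $P=\pi\pi^{\mathsf T}$, contrary to (N1). Put $W=K^{-1}$.

Fix an integer $M\ge3$ and $\rho>1$, and let $m=nM$. A *profile* is a vector $\omega\in\mathbb R^m$ indexed by $a=(k,j)\in\{1,\dots,n\}\times\mathbb Z_M$. We also view it as a periodic sequence $\omega(j)\in\mathbb R^n$. Define
$$(Q\omega)(j)=-W\big(\rho\,\omega(j+1)-\omega(j)\big).$$
The linear map $Q$ is invertible, since $\rho^M\ne1$. For $a=(k,j)$ let
$$\mathcal C_a=\{F\in\mathbb R^m:\ F_{(k,j-1)}=F_{(k,j)}\ge|F_b|\ \text{for all } b\},\qquad d_a=\mathbf i_{(k,j)}-\mathbf i_{(k,j-1)}.$$
The polyhedral cone $\mathcal C_a$ spans $d_a^\perp$. The vectors $d_a$ are pairwise linearly independent.

**Lemma 2.** There are $M\ge3$, a rational $\rho>1$ and an $m\times m$ matrix $\Xi>0$ such that, for every $a$, the vector $\sigma_a=Q\,\Xi\,\mathbf i_a$ lies in the relative interior of $\mathcal C_a$.

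*Proof.* (i) *Two separations.* The first is of the kind used in [12]. As $U$ ranges over the positive definite matrices, the diagonals of $WU$ form a convex cone. If this cone were not $\mathbb R^n$, some diagonal $\Lambda\neq0$ would satisfy $\operatorname{tr}(\Lambda WU)\ge0$ for all $U>0$. Then $\Lambda W+W^{\mathsf T}\Lambda\ge0$, and congruence by $K$ contradicts (N2). So we can fix $U>0$ such that $WU$ has zero diagonal.

Next, there is a skew matrix $V$ such that $Y=-WV$ satisfies $Y_{kk}>|Y_{lk}|$ for all $l\ne k$. Otherwise some $D\ne0$ would satisfy $\operatorname{tr}(DY)\ge0$ on this open cone of matrices $Y$, and $\operatorname{tr}(DWV)=0$ for all skew $V$. The first property gives $\mu_\infty^-(D)\ge0$. The second makes $P=DW$ symmetric, contrary to (N1). Scale $V$ down so that the Hermitian matrix $U-\mathrm iV$ is positive definite.

(ii) *The covariance.* For $M>2\nu_0$ and symmetric $U_0$, set
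$$B(j)=\sum_{\nu=1}^{\nu_0}\frac{U\cos(2\pi\nu j/M)+V\sin(2\pi\nu j/M)}{2\nu\sin(\pi\nu/M)}+U_0\mathbf 1_{j=0},\qquad j\in\mathbb Z_M.$$
Let $\Xi$ have $(j',j)$ block $B(j'-j)$. Each term of the sum contributes the real part of a positive semidefinite Hermitian matrix. Hence $\Xi>0$ whenever $U_0>0$.

Put $Z(t)=-W(\rho B(t+1)-B(t))$. The $(l,j+t)$ entry of $\sigma_{(k,j)}$ is $Z(t)_{lk}$. We therefore need
$$Z(0)_{kk}=Z(-1)_{kk}>|Z(t)_{lk}|\quad\text{for }(l,t)\notin\{(k,0),(k,-1)\}.\tag{2}$$

First take $\rho=1$ and $U_0=0$. With $\xi_t=(2t+1)\pi/M$,
$$Z(t)=Y\chi(\xi_t)+WU\tilde\chi(\xi_t),\qquad \chi(\xi)=\sum_{\nu\le\nu_0}\frac{\cos\nu\xi}{\nu},\qquad\tilde\chi(\xi)=\sum_{\nu\le\nu_0}\frac{\sin\nu\xi}{\nu}.$$
Classically $|\tilde\chi|\le3$ for every $\nu_0$, whereas $\chi(0)\to\infty$ as $\nu_0\to\infty$. Choose $\nu_0\ge2$ with
$$(Y_{kk}-|Y_{lk}|)\,\chi(0)>3|(WU)_{lk}|\qquad(l\ne k).$$
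The even function $|\chi|$ attains its maximum only at $0$ modulo $2\pi$, and it decreases strictly just to the right of $0$. For large $M$, the largest values of $|\chi(\xi_t)|$ are thus attained exactly at $t=0,-1$, and they are close to $\chi(0)$. Since $WU$ has zero diagonal, (2) follows. Fix such an $M$.

(iii) *Perturbation.* The term $U_0$ adds $WU_0$ to $Z(0)$ and $-\rho WU_0$ to $Z(-1)$. Taking $U_0=\epsilon U$ with small $\epsilon>0$ therefore preserves (2).

Now raise $\rho$ slightly, to a rational value. The equalities in (2) acquire errors $O(\rho-1)$. By (i), the map from a symmetric $U_0$ to the diagonal of $WU_0$ is onto. So a change $O(\rho-1)$ in $U_0$ cancels the errors. The strict inequalities and $U_0>0$ persist. ∎

### 6.2 Test functions on a finite set of profiles

Fix the data of Lemma 2. Let $A=\Xi^{-1}$, $\langle\omega,\omega'\rangle_A=\omega^{\mathsf T}A\omega'$ and $\|\omega\|^2=\langle\omega,\omega\rangle_A$. Then
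$$Q\omega=\sum_a(A\omega)_a\,\sigma_a.\tag{3}$$
The vectors $v_a=\Xi\mathbf i_a/\Xi_{aa}^{1/2}$ are independent and have $\|v_a\|=1$. Put
$$\hat\omega_a=\langle\omega,v_a\rangle_A=\omega_a/\Xi_{aa}^{1/2}.$$
Since $(Av_a)_a\ne0$, there is $\theta_0<1$ with the following two properties: $|\langle v_a,v_b\rangle_A|\le\theta_0$ for $a\ne b$, and $|\hat\omega_a|\le\theta_0\|\omega\|$ whenever $(A\omega)_a=0$.

Let $\varepsilon>0$ be small enough that $\theta=\sqrt{1-\varepsilon^2}$ satisfies $\theta^2>\theta_0+2\varepsilon$. Define
$$\Omega_R=\{\omega\in\mathbb Z^m:\ \|\omega\|\le R,\ \ |\hat\omega_a|\le\theta R\ \text{for all } a\}.$$
These are the lattice points of an ellipsoid with $2m$ small caps removed.

**Definition 3.** A map $\phi:\Omega_R\to\mathbb R^m$ is a *test function* if

(T1) $\langle\phi(\omega+\mathbf i_a)-\phi(\omega),F\rangle\ge0$ for all $F\in\mathcal C_a$, whenever both points lie in $\Omega_R$;

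(T2) $\langle\phi(\omega),Q\omega\rangle\le0$ for all $\omega\in\Omega_R$.

We will show that, for large $R$, equality always holds in (T2).

On each lattice line $\omega+\mathbb Z\mathbf i_a$, fix a minimizer $\omega^a$ of $\|\cdot\|$. It lies within $1/2$ of the real minimizer, at which $(A\,\cdot)_a$ vanishes. For $\omega\in\Omega_R$ and large $R$, this gives
$$\|\omega^a\|\le\|\omega\|,\qquad\|\omega^a\|^2\le\|\omega\|^2-\frac{(A\omega)_a^2}{A_{aa}}+\frac{A_{aa}}4,\qquad|\langle\omega^a,v_a\rangle_A|\le\theta^2R.\tag{4}$$
In particular, $\omega^a$ and all lattice points between $\omega$ and $\omega^a$ lie in $\Omega_R$. If $\omega\ne\omega^a$, then $|(A\omega)_a|\ge A_{aa}/2$, and $(\omega-\omega^a)_a$ has the sign of $(A\omega)_a$.

Write $g_a=\langle\phi,\sigma_a\rangle$, and let $|u|_a$ be the Euclidean distance from $u$ to $\mathbb Rd_a$. By Lemma 2, $\mathcal C_a$ contains a ball of $d_a^\perp$ centred at $\sigma_a$. Hence (T1) implies, for two distinct points of $\Omega_R$ on a line,
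$$\operatorname{sign}(t)\,[g_a(\omega+t\mathbf i_a)-g_a(\omega)]\ge\kappa\,|\phi(\omega+t\mathbf i_a)-\phi(\omega)|_a.\tag{5}$$
Consequently,
$$(A\omega)_a[g_a(\omega)-g_a(\omega^a)]\ge\kappa\,|(A\omega)_a|\,|\phi(\omega)-\phi(\omega^a)|_a.\tag{6}$$
Sum over $a$ and use (3) and (T2). With $p_a=|(A\omega)_a|/R$, we obtain
$$\sum_ap_a|\phi(\omega)|_a\le C\sum_ap_a|\phi(\omega^a)|.\tag{7}$$

**Lemma 3 (Polynomial growth).** Let $\Phi(r)=\max_{\Omega_r}|\phi|$. For sufficiently small $\varepsilon$ there are $R_0,C_1$ such that every test function on $\Omega_R$, $R\ge R_0$, satisfies $\Phi(R)\le C_1R^{C_1}\Phi(R_0)$.

*Proof.* In this proof $C$ and $\kappa$ do not depend on $\varepsilon$, $R$ or $\phi$, and $R$ is large in terms of $\varepsilon$. Put $R'=(1-\varepsilon^5)R$, $\Phi=\Phi(R)$ and $\Phi'=\Phi(R')$. Note that $\theta^2R\le\theta R'$. We prove that
$$|\phi(\omega)|\le C\Phi'/\varepsilon+C\varepsilon\Phi\qquad(\omega\in\Omega_R).\tag{8}$$
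Once $C\varepsilon\le1/2$, this gives $\Phi\le2C\Phi'/\varepsilon$. Restrictions of test functions are test functions, so $O(\log R)$ iterations then prove the lemma.

*Case 1: $|\hat\omega_a|\le\theta^2R$ for all $a$.* We may assume $\|\omega\|>R'$, since otherwise $\omega\in\Omega_{R'}$. For each $a$, the squared $\|\cdot\|$-distance from $\omega$ to $\mathbb Rv_a$ is at least
$$R'^2-\theta^4R^2\ge\varepsilon^2R^2.$$
Since $\omega=\sum_b(A\omega)_b\Xi_{bb}^{1/2}v_b$, that distance is at most $CR\sum_{b\ne a}p_b$. So two distinct indices $b,b'$ have $p_b,p_{b'}\ge\kappa\varepsilon$. As $d_b$ and $d_{b'}$ are independent, the left side of (7) is at least $\kappa\varepsilon|\phi(\omega)|$.

By (4), $p_a\ge\varepsilon^2$ implies $\omega^a\in\Omega_{R'}$. So the right side of (7) is at most $C\Phi'+C\varepsilon^2\Phi$. This proves (8).

*Case 2: $|\hat\omega_a|>\theta^2R$ for some $a$.* Consider the slice
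$$\mathcal D=\{\eta\in\mathbb Z^m:\ \eta_a=\omega_a,\ \|\eta\|\le R\}.$$
Write $\eta=\hat\omega_av_a+\zeta$. Then $\zeta_a=0$ and $\|\zeta\|\le\varrho$, where $\varrho=(R^2-\hat\omega_a^2)^{1/2}\in[\varepsilon R,2\varepsilon R]$. For $b\ne a$ we have
$$(A\eta)_b=(A\zeta)_b,\qquad|\hat\eta_b|\le(\theta_0+2\varepsilon)R\le\theta^2R.$$
Thus $\mathcal D\subset\Omega_R$. On $\mathcal D$ we have $p_a\ge\kappa$, $p_b\le C\varepsilon$ for $b\ne a$, and $\eta^a\in\Omega_{R'}$. By (7), there is a scalar function $\beta$ on $\mathcal D$ with
$$\phi(\eta)=\beta(\eta)d_a+O(E),\qquad E=\Phi'+\varepsilon\Phi.\tag{9}$$
It remains to bound $\beta$.

Put $\tau_b=\langle d_a,\sigma_b\rangle$. Then $\tau_a=0$, and $\tau\ne0$ because the $\sigma_b$ form a basis. Let
$$r_a(\eta)=\langle d_a,Q\eta\rangle=\langle\tau,\eta\rangle_A=\sum_{b\ne a}\tau_b(A\zeta)_b.$$
Expand (T2) by (3). Bound the term with index $a$ from below by (6), and the other terms by (9). The result is
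$$\beta(\eta)\,r_a(\eta)\le CR(\Phi'+\varepsilon E).\tag{10}$$

Call a move $\eta\to\eta+t\mathbf i_b$ within $\mathcal D$ *allowed* if $t\tau_b\ge0$. If $\beta$ changes by $\Delta\beta$ in such a move, then (5) and (9) give
$$\operatorname{sign}(t)\,\tau_b\,\Delta\beta\ge\kappa|\Delta\beta|-CE.$$
So an allowed move lowers $\beta$ by at most $CE$.

We claim that at most $C$ allowed moves lead from any point of $\mathcal D$ to a point where $r_a\ge\kappa\varrho$. Let $\kappa_1\gg\kappa_2\gg\kappa_3\gg\kappa_4$ be small constants, chosen in this order and depending only on $A$ and $\tau$. There are three possibilities.

- Suppose $\|\zeta\|\le\kappa_2\varrho$. Move each coordinate $b$ in turn by $\kappa_1\varrho\tau_b$, rounded towards zero. These moves stay in $\mathcal D$ and are allowed. At the end,
$$r_a\ge\kappa_1\varrho\|\tau\|^2-\kappa_2\varrho\|\tau\|-C\ge\kappa\varrho.$$
- Suppose some $b\ne a$ has $|(A\zeta)_b|\ge\kappa_4\varrho$ and $\tau_b(A\zeta)_b\le0$. The move $\eta\to\eta^b$ is allowed, and by (4) it lowers $\|\zeta\|^2$ by at least $\kappa\varrho^2$. This can be repeated at most $C$ times.
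- Suppose neither holds. Since $\|\zeta\|^2=\sum_{b\ne a}\zeta_b(A\zeta)_b$, some $b\ne a$ has $|(A\zeta)_b|\ge\kappa_3\varrho$. For this $b$ we must have $\tau_b(A\zeta)_b>0$. Hence
$$r_a\ge\kappa_3\varrho\min_{\tau_b\ne0}|\tau_b|-\kappa_4\varrho\sum_b|\tau_b|\ge\kappa\varrho.$$

This proves the claim. Applying (10) at the final point gives $\beta(\omega)\le C\Phi'/\varepsilon+CE$. Replacing $d_a$ by $-d_a$ gives the same bound for $-\beta(\omega)$. Together with (9), this proves (8). ∎

We now fix $\varepsilon$ as in Lemma 3.

**Lemma 4 (Rigidity).** For large $R$, every test function on $\Omega_R$ satisfies $\langle\phi(\omega),Q\omega\rangle=0$ everywhere.

*Proof.* Fix a lattice cube $\mathcal B$ centred at $0$ that contains $\Omega_{R_0}$ and $\{-1,0,1\}^m$. Write $\nabla_a\psi(\omega)=\psi(\omega+\mathbf i_a)-\psi(\omega)$. On maps $\psi:\mathcal B\to\mathbb R^m$, consider the seminorm
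$$[\psi]=\max|\langle\psi(\omega),Q\omega\rangle|+\max|\nabla_a\psi(\omega)|_a,$$
with maxima over the points and edges of $\mathcal B$.

(i) *The null space.* Suppose $[\psi]=0$. For $a\ne b$ we have $\nabla_a\nabla_b\psi\in\mathbb Rd_a\cap\mathbb Rd_b=\{0\}$. Therefore
$$\psi(\omega)=\psi(0)+\sum_a\psi_a(\omega_a)d_a,\qquad\psi_a(0)=0.$$
Evaluate $\langle\psi,Q\omega\rangle=0$ at $u\mathbf i_a+\mathbf i_b$, and subtract its values at $u\mathbf i_a$ and $\mathbf i_b$. With $r_a(\omega)=\langle d_a,Q\omega\rangle$, this gives
$$\psi_a(u)\,r_a(\mathbf i_b)+u\,\psi_b(1)\,r_b(\mathbf i_a)=0.$$
The vector $\tau$ of the previous proof has $\tau_a=0$ and $r_a(\tau)=\|\tau\|^2>0$. So $r_a(\mathbf i_b)\ne0$ for some $b\ne a$, and $\psi_a$ is linear.

Hence $\psi$ extends to an affine map on $\mathbb Z^m$ with $\nabla_a\psi\in\mathbb Rd_a$. The quadratic polynomial $\langle\psi,Q\omega\rangle$ vanishes on $\mathcal B$, and thus identically. Subtracting such a map from $\phi$ changes none of the quantities in (T1) and (T2).

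We may therefore assume that $\phi|_{\mathcal B}$ is orthogonal to the null space of $[\cdot]$. In this fixed finite-dimensional space, it follows that
$$\Phi(R_0)\le C[\phi].\tag{11}$$

(ii) *Gaussian summation.* Let $\gamma(\omega)=\exp(-\|\omega\|^2/(2R))$. By (3), with sums over $\omega\in\Omega_R$,
$$\sum_{a,\omega}\gamma(\omega)(A\omega)_a[g_a(\omega)-g_a(\omega^a)]-\sum_\omega\gamma(\omega)\langle\phi(\omega),Q\omega\rangle=-\sum_{a,\omega}\gamma(\omega)(A\omega)_a\,g_a(\omega^a).\tag{12}$$
Group the right side by lines in direction $a$. On each line $g_a(\omega^a)$ is constant, and $\gamma(\omega)(A\omega)_a$ is a bounded multiple of
$$(z-z_0)\exp\big(-A_{aa}(z-z_0)^2/(2R)\big),\qquad z=\omega_a.$$
This function has integral zero. By Poisson summation, its sum over $z\in\mathbb Z$ is $O(e^{-\kappa R})$, uniformly in $z_0$. Points outside $\Omega_R$ have $\|\omega\|>\theta R$, so they also contribute $O(e^{-\kappa R})$. The number of lines is polynomial in $R$. Hence the right side of (12) is at most $Ce^{-\kappa R}\Phi(R)$.

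By (6) and (T2), every term on the left of (12) contributes a nonnegative amount, so each obeys this bound. On $\mathcal B$ we have $\gamma\ge1/2$ for large $R$. Also $|(A\omega)_a|\ge A_{aa}/2$ unless $\omega=\omega^a$. Using (6) and the triangle inequality, we get
$$[\phi]\le Ce^{-\kappa R}\Phi(R).$$

With (11) and Lemma 3, this yields $\Phi(R)\le CR^{C_1}e^{-\kappa R}\Phi(R)$. For large $R$ we conclude that $\phi=0$ after the subtraction in (i), which proves the lemma. ∎

### 6.3 Proof of Theorem 1

Here $C$ and $\kappa$ depend only on $K$ and the graphs. The errors satisfy
$$\dot e_i=w_i-c\,\Gamma\sum_jL_{ij}e_j-c_{\rm d}Kq_i,\qquad|w|\le C(\ell_0+\ell_1|e|).$$

*Bounding the perturbation.* Let $H=\operatorname{diag}(\mathrm{Id},\Lambda)$ in case (a), and $H=\mathrm{Id}$ in case (b). In both cases $\mu_2^-(H\Gamma)>0$. So $V_0=\frac12\sum_ie_i^{\mathsf T}He_i$ satisfies
$$\dot V_0\le-(\kappa c-C\ell_1)|e|^2+C(\ell_0+c_{\rm d})|e|.$$
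If $\ell_1>0$ and $C_0$ is large, then eventually $|e|\le C(\ell_0+c_{\rm d})/c$. Whether or not $\ell_1>0$, we eventually have $|w|\le Cc_{\rm d}/C_0$.

From now on only this bound on $w$ is used. By Lemma 1, case (b) reduces to case (a) with $c=0$, so we treat case (a).

*First stage.* As in [1], let $V_1=\frac12\sum_ie_{i,I}^{\mathsf T}Pe_{i,I}$. The diffusive contribution to $\dot V_1$ is nonpositive. By dominance, each edge satisfies
$$(e_i-e_j)_I^{\mathsf T}PK_{I\bullet}s_{ij}\ge\kappa|(e_i-e_j)_I|.$$
Since $\mathcal G_{\rm d}$ is connected, $\dot V_1\le-(\kappa c_{\rm d}-C|w|)\,|e_I|$. For large $C_0$, the error $e_I$ reaches zero in finite time and stays there.

*Second stage.* Once $\dot e_I=0$, we can eliminate $q_I$. This gives
$$\dot e_{i,J}=w_i'-Sz_i,\qquad w_i'=w_{i,J}-K_{JI}K_{II}^{-1}w_{i,I},\qquad z^h=c_{\rm d}q^h+cLe^h\quad(h\in J).$$
Here $z^h$ is a subgradient at $e^h$ of the convex function $\Psi(y)=c_{\rm d}T(y)+\frac c2y^{\mathsf T}Ly$.

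Along an absolutely continuous curve, the chain rule for a finite convex function holds almost everywhere with any subgradient. So $V_2=\sum_{h\in J}\Lambda_{hh}\Psi(e^h)$ satisfies
$$\dot V_2=\sum_iz_i^{\mathsf T}\Lambda(w_i'-Sz_i)\le-|z|\,(\kappa|z|-C|w|).$$
Moreover $\langle z^h,e^h\rangle\ge c_{\rm d}T(e^h)\ge\kappa c_{\rm d}|e^h|$, so $|z|\ge\kappa c_{\rm d}$ whenever $e_J\ne0$. For large $C_0$, we get $\dot V_2\le-\kappa c_{\rm d}^2$ whenever $V_2>0$. This proves finite-time synchronization.

Taking $f=0$ and $c=0$ shows that two-stage matrices are universal. Since they form an open set, they are robustly universal. ∎

### 6.4 Proof of Theorem 2

Take $R$ as in Lemma 4, large enough that $\Omega_R\ne\{0\}$. A *link* in direction $a$ is a pair of points of $\Omega_R$, with tail $\omega$ and head $\omega+\mathbf i_a$.

*Balancing the forces.* We claim that there are numbers $N_\omega\ge1$, and vectors $F_\ell\in\mathcal C_a$ for the links $\ell$ in each direction $a$, such that
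$$N_\omega\,Q\omega=\sum_{\operatorname{head}(\ell)=\omega}F_\ell-\sum_{\operatorname{tail}(\ell)=\omega}F_\ell\qquad(\omega\in\Omega_R).\tag{13}$$
If not, Farkas' lemma gives multipliers $\phi(\omega)$ that satisfy (T1), (T2) and $\sum_\omega\langle\phi(\omega),Q\omega\rangle<0$. This contradicts Lemma 4.

The system (13) is polyhedral, and its coefficients are rational because $K$ and $\rho$ are. It therefore has a rational solution and, after scaling, an integer one. Put $b_\ell=\max_a|(F_\ell)_a|$. Some $b_\ell$ is positive, because $Q$ is invertible.

*The graph.* Let $\Pi=\prod_\omega N_\omega$, and choose an integer $H\ge\Pi\max_\ell b_\ell$. Replace each $\omega$ by a class of $HN_\omega$ vertices. For each link $\ell$, join its two classes by a simple biregular bipartite graph with $H\Pi b_\ell$ edges. Such a graph exists because the required degrees $\Pi b_\ell/N_\omega$ are integers that do not exceed the size of the opposite class.

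*The solution.* For a vertex $i$ of class $\omega$, set
$$x_i(\rho^j)=\rho^j\omega(j)\qquad(j\in\mathbb Z),$$
and interpolate linearly. On the interval $(\rho^j,\rho^{j+1})$, assign $s_{ii'}=F_\ell(j)/b_\ell$ to each edge belonging to $\ell$, where $i$ is in the head class.

These values are admissible. If $\ell$ has direction $(k,j_0)$, the $k$-th component of $x_i-x_{i'}$ is positive on the intervals with $j\equiv j_0-1$ or $j\equiv j_0$. There the assigned value is $1$, by the definition of $\mathcal C_{(k,j_0)}$. For all other components and intervals, the difference is zero and the assigned value lies in $[-1,1]$.

By (13), $q_i=\Pi\,(Q\omega)(j)$. Hence
$$\dot x_i=\frac{\rho\,\omega(j+1)-\omega(j)}{\rho-1}=-\frac{Kq_i}{\Pi(\rho-1)}.$$
This is (1) with $f=0$, $c=0$ and $c_{\rm d}=1/(\Pi(\rho-1))$.

Restrict the solution to a connected component that contains an edge, say of direction $(k,j_0)$. At every time $t=\rho^j$ with $j\equiv j_0$, the states at the ends of this edge are at distance $t$. Thus $K$ is divergent. ∎

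### 6.5 Proof of Theorem 3

Define $\mathcal X_n$, by recursion on $n$, as the set of real matrices $K$ with at least one of these properties:

(X1) (N1) and (N2) hold;

(X2) $\mu_2^-(\Lambda K)>0$ for a diagonal $\Lambda$ with a negative entry;

(X3) $K$ has a dominant block whose $P$ has a negative eigenvalue;

(X4) $K$ has a dominant block with $I,J\ne\emptyset$ and $S\in\mathcal X_{|J|}$.

Let $\mathcal H_n$ be the set of two-stage matrices.

#### 6.5.1 Rational members of $\mathcal X_n$ are divergent

Case (X1) is Theorem 2.

For (X2) and (X3), take two agents and $\delta=x_1-x_2$. In case (X2), $V=\sum_k\Lambda_{kk}|\delta_k|$ satisfies $\dot V=-2c_{\rm d}s^{\mathsf T}\Lambda Ks\le-\kappa$ while $\delta\ne0$. In case (X3), $V=\delta_I^{\mathsf T}P\delta_I$ satisfies $\dot V\le-\kappa|V|^{1/2}$. In both cases, a solution that starts with $V<0$ grows linearly.

In case (X4), $S$ is rational, so by induction it has a diverging solution with edge values $s_J$. On each edge set $s_I=-K_{II}^{-1}K_{IJ}s_J$. Then $PK_{I\bullet}s=0$. By strict dominance, no index in $I$ can carry the largest modulus of a nonzero $s$, so all entries of $s_I$ lie in $[-1,1]$. Appending $x_{i,I}\equiv0$ therefore gives a diverging solution for $K$.

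#### 6.5.2 The set $\mathcal H_n\cup\mathcal X_n$ is dense

We use induction on $n$. It suffices to approximate matrices $K$ that satisfy the following conditions, each of which excludes a proper algebraic set:

- $K$ is invertible and has no zero entry;
- all principal minors of $W=K^{-1}$ are nonzero;
- for every $I_1\ne\emptyset$ and $s\in\{\pm1\}^{I_1}$, the entries of $W_{\bullet I_1}W_{I_1I_1}^{-1}s$ outside $I_1$ have pairwise different moduli.

If (N1) and (N2) hold, then $K\in\mathcal X_n$.

*Suppose (N2) fails*, with certificate $\Lambda$. If $\Lambda_{kk}=0\ne\Lambda_{ll}$, semidefiniteness would force $K_{lk}=0$. So $\Lambda$ is invertible. For $\epsilon>0$, the matrix $K+\epsilon\Lambda^{-1}$ is then diagonally stable or satisfies (X2).

*Suppose (N1) fails*, with $D=PK$. We first show that matrices arbitrarily near $K$ have a nonempty dominant block.

Permute $D$ to block triangular form with irreducible diagonal blocks. Suppose a diagonal block, with index set $I_1$, is singular. Following Taussky [13], consider an entry of largest modulus of a null vector of that block. Weak dominance and irreducibility show that all its entries have the same modulus, and that the rows $I_1$ of $D$ vanish outside the columns $I_1$. In particular, the kernel of the block is spanned by a sign vector $s$.

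Extend a left null vector of the block by zeros, to a vector $\pi$. Then $\pi^{\mathsf T}D=0$, so $P\pi=0$, that is, $DW\pi=0$. The rows $I_1$ of this equation show that $W\pi$ is a nonzero multiple of $W_{\bullet I_1}W_{I_1I_1}^{-1}s$. On any other singular block, the entries of $W\pi$ have equal moduli, so that block has size one. Exchanging the roles of the blocks leaves two cases.

- *All singular blocks, if any, have size one.* They are the zero rows of $D$. Let $I\ne\emptyset$ index the other rows. Then $P$ vanishes outside $I\times I$, and $D_{II}=P_{II}K_{II}$ is invertible. Adding $\epsilon P_{II}^{-1}$ to $K_{II}$ makes $(I,P_{II})$ a dominant block.

- *There is exactly one singular block*, so $\operatorname{rank}D=n-1$. The map $Z\mapsto DZ-(DZ)^{\mathsf T}$ is onto the skew matrices. Indeed, a skew $V$ orthogonal to its range has $D^{\mathsf T}V=0$, hence rank at most one, hence $V=0$. For $D_\epsilon=D+\epsilon\,\mathrm{Id}$ with small $\epsilon>0$, the corresponding map therefore has a uniformly bounded right inverse. So there is $W_\epsilon=W+O(\epsilon)$ such that $P_\epsilon=D_\epsilon W_\epsilon$ is symmetric. Since $P_\epsilon W_\epsilon^{-1}=D_\epsilon$, the matrix $W_\epsilon^{-1}$ has a dominant block containing all indices.

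We may thus assume that $K$ has a dominant block $(I_1,P_1)$ with $I_1\neq\emptyset$. If $P_1$ has a negative eigenvalue, (X3) holds. Otherwise $P_1>0$, and if $I_1$ contains all indices, then $K\in\mathcal H_n$.

In the remaining case, perturb the complementary diagonal block of $K$. This does not affect the dominant block. By induction we can arrange that the Schur complement $S$ lies in $\mathcal X_{n-|I_1|}$ or is two-stage. The first alternative gives (X4).

In the second, let $(I_2,P_2)$ be the block of $S$ from Definition 2, and set
$$X=-K_{I_2I_1}K_{I_1I_1}^{-1},\qquad P=\begin{bmatrix}P_1&\epsilon X^{\mathsf T}P_2\\ \epsilon P_2X&\epsilon P_2\end{bmatrix},\qquad I=I_1\cup I_2.$$
The rows $I_1$ of $PK_{I\bullet}$ are $P_1K_{I_1\bullet}+O(\epsilon)$, and the rows $I_2$ are $\epsilon P_2[\,0\ \ S_{I_2\bullet}]$. For small $\epsilon>0$, $(I,P)$ is therefore a dominant block with $P>0$. Its Schur complement equals that of $I_2$ in $S$, which is diagonally stable. So $K\in\mathcal H_n$, and density is proved.

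#### 6.5.3 End of the proof

By the Tarski–Seidenberg theorem, $\mathcal H_n$ and $\mathcal X_n$ are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial [14, Ch. 2]. Choose $\Delta_n\neq0$ vanishing on the complement of $\mathcal H_n\cup\mathcal X_n$ and on the boundary of the open set $\mathcal H_n$.

Let $\Delta_n(K)\ne0$. If $K\in\mathcal H_n$, it is robustly universal by Theorem 1. Otherwise a whole neighbourhood of $K$ lies in $\mathcal X_n$, and every rational matrix in that neighbourhood is divergent. This proves (i) and (ii). ∎

## 7 Conclusions

Outside an algebraic hypersurface, a sign layer that robustly synchronizes integrators on every connected graph does so in two stages. Some components converge under the quadratic Lyapunov function of [1]. The others then converge under a weighted total variation. If a rational matrix outside the hypersurface has no such splitting, some finite graph carries a diverging solution, even when two agents always synchronize.

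Three questions remain. We have not classified all matrices on the hypersurface, and for irrational matrices we characterize only robust universality. The graphs in Theorem 2 come from a linear feasibility argument, and we have no useful bound on their size. Finally, we construct one diverging Filippov solution, and do not determine whether a particular regularization of the sign function would select it.
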